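\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\lpmln}{LP\textsuperscript{MLN}}
\newcommand{\vis}{\operatorname{vis}}
\newcommand{\lead}{\operatorname{lead}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\type}{\operatorname{type}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CeP}{\mathsf{C_{=}P}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\lo}{\mathit{lo}}

\title{On the Strong Equivalences of \lpmln{} Programs\\ with Hidden Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Shen, Zhang and Zhang characterized the w-strong and p-strong equivalences of \lpmln{} programs by weighted SE-models. Their notions compare programs on all atoms, which excludes typical rewritings with auxiliary atoms. We extend their theorem to ground programs with hidden atoms, which contexts may not mention and which are summed out of the results.
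Firstly, we show that if one of the two programs has at most $h$ hidden literals, then both equivalences are determined by the weights of families of at most $h+1$ SE-models. For p-strong equivalence, the interpretations dominated on hard rules are discarded beforehand. The bound $h+1$ is optimal for every $h$.
Secondly, we show that distinguishing contexts of polynomial size suffice for w-strong equivalence, and for p-strong equivalence of programs without hard rules.
Finally, for rational weights, we prove that these two problems are $\CeP$-complete for normal programs and $\CeP^{\mathsf{NP}}$-complete for disjunctive programs, and we also determine the complexity of p-strong equivalence with hard rules.
\end{abstract}

\section{Introduction}
\lpmln{} \cite{LW16} attaches weights in the style of Markov logic to the rules of Answer Set Programming (ASP). A stable model may violate some rules, and the rules that it satisfies determine its weight and its probability. As in ASP \cite{LPV01,Tur01}, a part of a program can be safely replaced when it is strongly equivalent to its replacement, that is, when the two behave alike in every context.

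Wang, Shen, Zhang and Zhang \cite{WSZZ19} studied w-strong equivalence, which preserves weights, and p-strong equivalence, which preserves probabilities. Their main theorem says that p-strongly equivalent programs are those with the same SE-models and with weights that agree up to a factor $\exp(c+k\alpha)$. For w-strong equivalence, the factor is $1$. Lee and Luo \cite{LL19} obtained a similar characterization and proved coNP-completeness. Qualitative, soft and uniform variants are treated in \cite{WSZZ21}.

All these notions compare programs on all their atoms. For example, they reject the replacement of ``$1: a\leftarrow b,c.$'' by the rules ``$\alpha: z\leftarrow b,c.$'' and ``$1: a\leftarrow z.$'', although it changes no probability of the other atoms when $z$ is used nowhere else. To justify it, we must hide $z$. In ASP, hiding makes strong equivalence $\Pi^p_4$-complete, and its characterization compares families of SE-models that can be exponentially large \cite{ETW05}. In \lpmln{}, we must also add up the weights of stable models that look alike, and then take the limit required by the hard rules.

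We make three contributions, all for ground programs.
Firstly, we extend the theorem of \cite{WSZZ19} to any set of hidden atoms (Theorem~\ref{thm:main}). If one of the programs has at most $h$ hidden literals, it suffices to compare the weights of families of at most $h+1$ SE-models, after discarding dominated interpretations in the case of p-strong equivalence. The bound $h+1$ is optimal, and without hidden atoms we recover the original theorem.
Secondly, we obtain distinguishing contexts of polynomial size for w-strong equivalence, and for p-strong equivalence without hard rules. For p-strong equivalence with hard rules, a context over the visible literals of the programs may need exponentially many rules (Theorem~\ref{thm:size}).
Finally, for rational weights, we give matching upper and lower complexity bounds for both equivalences, for normal and disjunctive programs, with and without hard rules (Theorem~\ref{thm:complexity}).

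\section{Preliminaries}
We recall the semantics of \cite{LW16} in the form used in \cite{WSZZ19}. A \emph{program} is a finite multiset of weighted ground rules
\[
w:\ l_1\vee\dots\vee l_k\leftarrow l_{k+1},\dots,l_m,\ \naf l_{m+1},\dots,\naf l_n.
\]
Here the $l_i$ are literals, and $w$ is a real number (a \emph{soft} rule) or the symbol $\alpha$ (a \emph{hard} rule). Union of programs adds multiplicities, so that the weights of a program and of its context multiply, as they do in the proofs of \cite{WSZZ19}. A program is \emph{soft} if all its rules are soft, and \emph{normal} if every head has at most one literal. The set of literals occurring in $M$ is $lit(M)$.

An \emph{interpretation} is a finite consistent set $Z$ of literals. Let $M_Z$ consist of the rules of $M$ that $Z$ satisfies, and let $\overline{M_Z}$ be these rules without weights. Then $Z$ is a \emph{stable model} of $M$, written $Z\in SM(M)$, if it is a minimal model of the Gelfond--Lifschitz reduct $(\overline{M_Z})^Z$. The weight of an interpretation and the probability of a stable model are
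\[
W(M,Z)=\exp\Big(\sum_{w:r\in M_Z}w\Big),\qquad
P(M,Z)=\lim_{\alpha\to\infty}\frac{W(M,Z)}{\sum_{Z'\in SM(M)}W(M,Z')}.
\]
We treat sums of weights as real Laurent polynomials in $e^\alpha$, ordered by their values for large $\alpha$. The term of highest degree of $f$ is $\lead f$, with $\lead 0=0$. The degree of $W(M,Z)$ is the number of hard rules satisfied by $Z$, and we call it the \emph{level} of $Z$. A \emph{scale} is an expression $\exp(c+k\alpha)$ with $c\in\mathbb R$ and $k\in\mathbb Z$.

A pair $(X,Z)$ of interpretations with $X\subseteq Z$ is an \emph{SE-model} of $M$ if $X\models(\overline{M_Z})^Z$. The set of SE-models is $LSE(M)$. The following facts are immediate from the definitions.
\begin{itemize}
\item[(S1)] $(Z,Z)$ is always an SE-model. The set $Z$ is stable iff there is no SE-model $(X,Z)$ with $X\ne Z$. In particular, $\emptyset$ is stable.
\item[(S2)] $LSE(M\cup N)=LSE(M)\cap LSE(N)$ and $W(M\cup N,Z)=W(M,Z)W(N,Z)$.
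\item[(S3)] Literals outside $lit(M)$ affect neither membership in $LSE(M)$ nor weights. They occur in no stable model of $M$.
\item[(S4)] A rule with no head literal in $Z$ excludes no pair $(X,Z)$: either $Z$ violates it, or its body is false in $Z$. In particular, constraints do not affect SE-models.
\end{itemize}

\section{Strong Equivalences with Hidden Atoms}
This section defines the equivalences, describes what a context can observe about a program, and derives the characterizations.

\subsection{Notions of Strong Equivalences}
Fix a set $H$ of atoms. A literal is \emph{hidden} if its atom belongs to $H$, and \emph{visible} otherwise. The visible part of $Z$ is $\vis(Z)$. A \emph{context} is any program without hidden literals. It may contain hard rules and new atoms. For an interpretation $I$ of visible literals, put
\[
W^H(M,I)=\sum_{\substack{Z\in SM(M)\\ \vis(Z)=I}}W(M,Z),\qquad
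P^H(M,I)=\sum_{\substack{Z\in SM(M)\\ \vis(Z)=I}}P(M,Z).
\]

\begin{definition}[strong equivalences modulo $H$]\label{def:eq}
Programs $L$ and $M$ are
\begin{itemize}
\item[-] w-strongly equivalent modulo $H$, written $L\equiv^H_{s,w}M$, if $W^H(L\cup N,\cdot)=W^H(M\cup N,\cdot)$ for every context $N$;
\item[-] p-strongly equivalent modulo $H$, written $L\equiv^H_{s,p}M$, if $P^H(L\cup N,\cdot)=P^H(M\cup N,\cdot)$ for every context $N$.
\end{itemize}
A context for which the relevant equality fails is called distinguishing.
\end{definition}

The definition of p-strong equivalence in \cite{WSZZ19} also requires agreement on the stable models of probability zero. We show after Lemma~\ref{lem:tests} that this is automatic. Hence $H=\emptyset$ gives exactly the notions of \cite{WSZZ19}.

\subsection{Characterizations of Strong Equivalences}
Fix programs $L$ and $M$, and let $K$ stand for either of them. Let $V$ be the set of visible literals in $lit(L\cup M)$, and let $h_K$ be the number of hidden literals in $lit(K)$. The letter $Y$ ranges over interpretations contained in $V$, and $D(Y)$ is the set of proper subsets of $Y$.

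\subsubsection{Characterizing the Effect of a Context}
We group SE-models by their second component and project their first component, as is done for ASP in \cite{ETW05}.

\begin{definition}[profiles and candidates]
The profile of an interpretation $Z\subseteq V\cup lit(K)$ is
\[
F_K(Z)=\{\vis(X)\mid (X,Z)\in LSE(K),\ X\neq Z\}.
\]
We call $Z$ a candidate of $K$ over $Y$ if $\vis(Z)=Y$ and $Y\notin F_K(Z)$. For candidates $Z,Z'$ of $K$ over the same $Y$, we say that $Z'$ dominates $Z$ if $F_K(Z')\subseteq F_K(Z)$ and $Z'$ has a strictly higher level. A candidate is essential if no candidate dominates it.
\end{definition}

There are at most $2^{h_K}$ candidates over $Y$, and their profiles are subsets of $D(Y)$. In a soft program, all candidates are essential. For $G\subseteq D(Y)$, define
\[
A_K(Y,G)=\sum_{\substack{Z\text{ candidate over }Y\\ F_K(Z)\cap G=\emptyset}}W(K,Z),
\qquad a_K=A_K(\emptyset,\emptyset).
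\]
Since $\emptyset$ is a candidate, $a_K\ne0$.

\begin{lemma}\label{lem:context}
\begin{itemize}
\item[(a)] Let $N$ be a context and $I$ an interpretation of visible literals. Put $Y=I\cap V$ and $G=\{J\cap V\mid (J,I)\in LSE(N),\ J\ne I\}$. Then
\[
W^H(K\cup N,I)=\begin{cases}0&\text{if }Y\in G,\\ W(N,I)\,A_K(Y,G)&\text{otherwise.}\end{cases}
\]
\item[(b)] For every $Y$ and $G\subseteq D(Y)$, there is a context $N_{Y,G}$ over $Y$ with
\[
\{J\mid (J,Y)\in LSE(N_{Y,G}),\ J\ne Y\}=G.
\]
It has at most $|Y|(|G|+1)$ rules, all of weight $0$ and without default negation.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A stable model with visible part $I$ has the form $I\cup E$, where $E$ is a consistent set of hidden literals of $K$. Take any such $E$ and put $Z=Y\cup E$. By (S2) and (S3), the weight of $I\cup E$ is $W(N,I)W(K,Z)$. Moreover, for $J\subseteq I$ and $E'\subseteq E$, the pair $(J\cup E',I\cup E)$ is an SE-model of $K\cup N$ iff
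\[
(J,I)\in LSE(N)\quad\text{and}\quad((J\cap V)\cup E',Z)\in LSE(K).
\]
If $Y\in G$, these conditions hold for $E'=E$ and some $J\neq I$, so $I\cup E$ is not stable. Suppose $Y\notin G$. The conditions can be met with $J=I$ and $E'\ne E$ iff $Y\in F_K(Z)$. They can be met with $J\ne I$ iff $F_K(Z)\cap G\neq\emptyset$. Thus $I\cup E$ is stable iff $Z$ contributes to $A_K(Y,G)$.

(b) Write $Y=\{l_1,\dots,l_n\}$ and $Y_j=\{l_1,\dots,l_j\}$. Put $G_j=\{J\cap Y_j\mid J\in G\cup\{Y\}\}$. For $1\le j\le n$ and each $T\subseteq Y_j$ with $T\notin G_j$ and $T\cap Y_{j-1}\in G_{j-1}$, take the rule
\[
0:\ \textstyle\bigvee(Y_j\setminus T)\leftarrow T.
\]
Its head is nonempty because $Y_j\in G_j$, so $Y$ satisfies it. A set $J\subseteq Y$ violates it iff $J\cap Y_j=T$. Hence the members of $G\cup\{Y\}$ satisfy all these rules. Any other $J$ violates a rule for the least $j$ with $J\cap Y_j\notin G_j$. Each member of $G_{j-1}$ has an extension in $G_j$, so there are at most $|G|+1$ rules for each $j$.
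\end{proof}

\begin{lemma}\label{lem:tests}
\begin{itemize}
\item[(a)] $L\equiv^H_{s,w}M$ iff $A_L(Y,G)=A_M(Y,G)$ for all $Y$ and $G$.
\item[(b)] $L\equiv^H_{s,p}M$ iff there is a scale $C$ such that $\lead A_L(Y,G)=C\lead A_M(Y,G)$ for all $Y$ and $G$. Necessarily $C=\lead a_L/\lead a_M$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:context}, which gives in particular $W^H(K\cup N_{Y,G},Y)=A_K(Y,G)$.

For (b), observe that $P^H(K\cup N,\cdot)$ is obtained by keeping those $I$ for which $W^H(K\cup N,I)$ has maximal degree and normalizing their leading coefficients. Multiplying all leading terms by one scale does not change the outcome. So Lemma~\ref{lem:context}(a) gives the if direction.

For the only-if direction, put $C=\lead a_L/\lead a_M$ and fix $Y$ and $G$. The equality is clear if $Y=\emptyset$ or if both sides vanish. By symmetry, we may assume $A_L(Y,G)\ne0$. We now equalize degrees, in the spirit of the flattening extensions of \cite{WSZZ19}. For each $I\subseteq V$ such that $W^H(L\cup N_{Y,G},I)$ is nonzero, say of degree $d_I$, add $d_I$ copies of
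\[
\alpha:\ \leftarrow I,\ \naf (V\setminus I).
\]
to $N_{Y,G}$, and call the result $N$. By (S4), no SE-model changes. A visible part $I$ violates only its own $d_I$ constraints, so all nonzero $W^H(L\cup N,I)$ have degree $\sum_{I'}d_{I'}$.

Therefore $Y$ and $\emptyset$ have positive probability under $L\cup N$, and by equivalence also under $M\cup N$. For both choices of $K$, it follows that
\[
\frac{P^H(K\cup N,Y)}{P^H(K\cup N,\emptyset)}
=\frac{W(N,Y)\,\lead A_K(Y,G)}{W(N,\emptyset)\,\lead a_K}.
\]
The left side is the same for $L$ and $M$, which proves the equality.
\end{proof}

In particular, if $L\equiv^H_{s,p}M$, then $A_L$ and $A_M$ have the same zeros. By Lemma~\ref{lem:context}(a), the stable models of $L\cup N$ and $M\cup N$ then have the same visible parts, including those of probability zero.

Next we remove the parameter $G$. Let $\mu_K(Y,F)$ be the total weight of the candidates of $K$ over $Y$ with profile $F$. Let $\mu^*_K(Y,F)$ be the total weight of the essential ones among them.

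\begin{lemma}\label{lem:profiles}
\begin{itemize}
\item[(a)] $L\equiv^H_{s,w}M$ iff $\mu_L=\mu_M$.
\item[(b)] $L\equiv^H_{s,p}M$ iff $\mu^*_L=C\mu^*_M$ for a scale $C$. Necessarily $C=\lead a_L/\lead a_M$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $Y$. For $F\subseteq D(Y)$, put
\[
R_K(F)=A_K(Y,D(Y)\setminus F)=\sum_{F'\subseteq F}\mu_K(Y,F').
\]
By induction on $|F|$, these sums determine $\mu_K(Y,\cdot)$. So (a) follows from Lemma~\ref{lem:tests}(a).

For (b), we show that $\lead R_L=C\lead R_M$ iff $\mu_L^*(Y,\cdot)=C\mu_M^*(Y,\cdot)$. Among the candidates with profile contained in $F$, those of maximal level are essential. Hence
\begin{equation}\label{eq:lead}
\lead R_K(F)=\lead\sum_{F'\subseteq F}\mu_K^*(Y,F'),
\end{equation}
which gives the if direction.

Conversely, essential candidates with equal profiles have equal levels, so each $\mu_K^*(Y,F)$ is zero or a single term. It is zero if $R_K(F)=0$. Otherwise, a candidate with profile $F$ is essential iff its level is $\deg R_K(F)$. Therefore
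\[
\mu_K^*(Y,F)=\lead R_K(F)-\sum_{F'}\mu_K^*(Y,F'),
\]
where $F'$ ranges over the proper subsets of $F$ for which $\mu_K^*(Y,F')$ has degree $\deg R_K(F)$. Multiplication by $C$ shifts all degrees by the same amount. So induction on $|F|$ gives the only-if direction, and Lemma~\ref{lem:tests}(b) completes the proof.
\end{proof}

\subsubsection{Characterizing the Equivalences by Small Families}
A profile can have exponentially many members. We now show that only a few of them have to be inspected at a time.

\begin{definition}[SE-families and their weights]
An SE-family is a pair $(\X,Y)$ with $\X\subseteq D(Y)$. Its order is $|\X|$. Its weight and its essential weight in $K$ are
\[
W(K,(\X,Y))=\sum_{F\supseteq\X}\mu_K(Y,F),\qquad
W^*(K,(\X,Y))=\sum_{F\supseteq\X}\mu^*_K(Y,F).
\]
\end{definition}

Thus a candidate $Z$ over $Y$ contributes to the weight of $(\X,Y)$ when each member of $\X$ equals $\vis(X)$ for some SE-model $(X,Z)$. Families of order $0$ play the role of total SE-models, and families of order $1$ that of non-total ones. These two orders do not suffice once an atom is hidden.

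\begin{example}
Let $H=\{z\}$ and
\begin{align*}
L&=\{0:z.\quad 0:a\leftarrow b,z.\quad 0:b\leftarrow a,z.\},\\
M&=\{0:z.\quad 0:a\leftarrow b,z.\quad 0:b\leftarrow a,\naf z.\}.
\end{align*}
Over $\{a,b\}$, the profiles of $L$ are $\{\emptyset\}$ and $\{\emptyset,\{a\},\{b\}\}$, while those of $M$ are $\{\emptyset,\{a\}\}$ and $\{\emptyset,\{b\}\}$. Over every other $Y$, the profiles agree. All candidates have weight $1$, so the programs agree on all families of order at most $1$. Yet in the context $\{0:a\vee b.\}$, the visible part $\{a,b\}$ has probability $1/7$ for $L$ and $0$ for $M$.
\end{example}

The next lemma is a form of the Frankl--Pach bound on null designs \cite{FP83}. We include the proof because we need to count positive and negative values separately.

\begin{lemma}\label{lem:moments}
Let $D$ be a finite set, and let $\mu,\mu'$ assign nonnegative Laurent polynomials to the subsets of $D$. Suppose that one of them has at most $2^h$ nonzero values. If $\sum_{F\supseteq\X}\mu(F)=\sum_{F\supseteq\X}\mu'(F)$ for all $\X\subseteq D$ with $|\X|\le h+1$, then $\mu=\mu'$.
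\end{lemma}

\begin{proof}
Put $\nu=\mu-\mu'$ and $\hat\nu(\X)=\sum_{F\supseteq\X}\nu(F)$. Assume $\nu\ne0$. Then $\hat\nu$ is nonzero at any maximal set in the support of $\nu$. Choose an inclusion-minimal $\X$ with $\hat\nu(\X)\ne0$. By hypothesis, $m=|\X|\ge h+2$. For each $T\subseteq\X$, inclusion--exclusion and minimality give
\[
\sum_{F\cap\X=T}\nu(F)=\sum_{T\subseteq T'\subseteq\X}(-1)^{|T'\setminus T|}\hat\nu(T')=(-1)^{|\X\setminus T|}\hat\nu(\X).
\]
These $2^m$ sums range over disjoint collections of sets $F$. Half of them are positive and half are negative. So each of $\mu$ and $\mu'$ has at least $2^{m-1}>2^h$ nonzero values, a contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $L$ and $M$ be programs, let $H$ be a set of atoms, and put $h=\min(h_L,h_M)$.
\begin{itemize}
\item[(i)] $L\equiv^H_{s,p}M$ iff there are $c\in\mathbb R$ and $k\in\mathbb Z$ such that
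\[
W^*(L,(\X,Y))=\exp(c+k\alpha)\,W^*(M,(\X,Y))
\]
for every SE-family of order at most $h+1$. For soft programs, $W^*=W$.
\item[(ii)] $L\equiv^H_{s,w}M$ iff $W(L,(\X,Y))=W(M,(\X,Y))$ for every SE-family of order at most $h+1$.
\item[(iii)] For every $h\ge0$, both statements fail if $h+1$ is replaced by $h$, even for normal programs with $O(h+1)$ rules, all of weight $0$.
\end{itemize}
\end{theorem}

\begin{proof}
In (i) and (ii), the conditions are necessary by Lemma~\ref{lem:profiles}. For sufficiency, fix $Y$. One of the programs has at most $2^h$ candidates over $Y$. So Lemma~\ref{lem:moments} applies with $D=D(Y)$, to $\mu^*_L(Y,\cdot)$ and $\exp(c+k\alpha)\mu_M^*(Y,\cdot)$ in (i), and to $\mu_L(Y,\cdot)$ and $\mu_M(Y,\cdot)$ in (ii). Lemma~\ref{lem:profiles} then gives the equivalence.

For (iii), take visible atoms $a_1,\dots,a_{h+1}$ and hidden atoms $z_1,\dots,z_h$. For $\varepsilon\in\{0,1\}$, let $K_\varepsilon$ consist of the following rules of weight $0$:
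\begin{align*}
&z_i. && a_i\leftarrow a_{i+1}. &&(1\le i\le h),\\
&a_i\leftarrow a_{i-1},z_{i-1},z_i. && a_i\leftarrow a_{i-1},\naf z_{i-1},\naf z_i. &&(1\le i\le h+1).
\end{align*}
Here $a_0$, $z_0$ and $z_{h+1}$ denote the truth values $1$, $0$ and $\varepsilon$. Constant body elements that are true are omitted, and rules with a false one are deleted.

Because of the facts $z_i$, every set $Z$ of these atoms is a candidate, and it has weight $1$. Let $b_i$ be the sum modulo $2$ of the values of $z_{i-1}$ and $z_i$ in $Z$. On SE-models $(X,Z)$, the second line acts as $a_i\leftarrow a_{i-1}$ if $b_i=0$, and has no effect if $b_i=1$. As the hidden part of $Z$ varies, $(b_1,\dots,b_{h+1})$ runs once through the vectors of parity $\varepsilon$. Hence any $h$ of its coordinates run once through $\{0,1\}^h$, for either $\varepsilon$.

If some $a_i$ is missing from $Y$, then by (S4) the profile is a function of the $b_j$ with $j\ne i$, and this function is the same for both programs. So all families over $Y$ have equal weights in the two programs. If $Y$ contains all $a_i$, the profile is $\{X_i\mid b_i=1\}$, where $X_i=\{a_1,\dots,a_{i-1}\}$. Whether it contains a given $\X$ with $|\X|\le h$ depends on at most $h$ coordinates, so these weights agree as well. However, $(\{X_1,\dots,X_{h+1}\},Y)$ has weight $1$ in one program and $0$ in the other. By (i) and (ii), neither equivalence holds.
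\end{proof}

For $H=\emptyset$, the only candidate over $Y$ is $Y$ itself. Order $0$ then compares the weights of interpretations, and order $1$ adds the condition $LSE(L)=LSE(M)$. This is Theorem~1 of \cite{WSZZ19}. Since $h$ is a minimum, these two orders also suffice whenever just one of the programs is free of hidden atoms.

\begin{example}
We return to the replacement from the introduction. Let $H=\{z\}$, $L=\{\alpha:z\leftarrow b,c.\ \ 1:a\leftarrow z.\}$ and $M=\{1:a\leftarrow b,c.\}$. If $\{b,c\}\subseteq Y$, the candidates of $L$ over $Y$ are $Y\cup\{z\}$ and $Y$, and the first dominates the second. Otherwise $Y$ is the only candidate. In both cases, the essential candidate has profile $F_M(Y)$ and weight $e^\alpha W(M,Y)$. Hence $L\equiv^H_{s,p}M$.

If we add ``$\alpha:a\leftarrow a.$'' to $M$, we get $c=k=0$. The programs are still not w-strongly equivalent, because $(\emptyset,\{b,c\})$ has the weights $e^\alpha+e$ and $e^\alpha$. So the distinction between $W$ and $W^*$ is needed.
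\end{example}

\section{Checking Simplifications of \lpmln{} Programs}
To use a simplification that adds or removes auxiliary atoms, we have to verify it, and we want a small counterexample when it is wrong. We first build the programs needed for lower bounds. We then bound the size of distinguishing contexts and determine the complexity of verification.

The construction uses the saturation technique of \cite{EG95}. Let $\chi(u,z,p,y)$ be a propositional formula in four disjoint lists of variables, and put
\[
f_{u,z}(p)=\forall y\,\chi(u,z,p,y).
\]
We identify assignments to $u$ and $z$ with their sets of true variables. Introduce new atoms $p_i'$ and $y_j'$. For an assignment $p$, the set $\code(p)$ contains $p_i$ if $p_i$ is true and $p_i'$ otherwise, and $\code(y)$ is defined likewise. A \emph{partial code} is a proper subset of some $\code(p)$.

Let $\chi^+$ be the negation normal form of $\chi$, with $\neg p_i$ and $\neg y_j$ replaced by $p_i'$ and $y_j'$. Put
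\[
\Gamma=\bigvee_i(p_i\wedge p_i')\ \vee\ \Big(\bigwedge_i(p_i\vee p_i')\wedge\chi^+\Big).
\]
Take a new atom $t_\gamma$ for each subformula $\gamma$ of $\Gamma$, regarding literals as leaves. Let $S$ consist of these atoms and all $p_i,p_i',y_j,y_j'$. The program $B_\chi$ has the following rules, all of weight $0$:
\begin{itemize}
\item[-] a fact $x$ for each variable $x$ in $u$ or $z$, and a fact $y_j\vee y_j'$ for each $j$;
\item[-] $t_x\leftarrow x$ for each leaf $x$, and $t_{\neg x}\leftarrow\naf x$ for each leaf $\neg x$;
\item[-] $t_\gamma\leftarrow t_{\gamma_1},\dots,t_{\gamma_r}$ for each $\gamma=\bigwedge_j\gamma_j$, and the rules $t_\gamma\leftarrow t_{\gamma_j}$ for each $\gamma=\bigvee_j\gamma_j$;
\item[-] $x\leftarrow t_\Gamma$ for each $x\in S$.
\end{itemize}
The variables in $u$ and the atoms $p_i,p_i'$ are visible, and all other atoms of $B_\chi$ are hidden. The program is computable in polynomial time, and it is normal if $y$ is empty. We call the sets $u\cup z\cup S$ \emph{saturated}.

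\begin{lemma}\label{lem:gadget}
The profile of $Z=u\cup z\cup S$ in $B_\chi$ is
\[
\{u\cup J\mid J\text{ is a partial code}\}\ \cup\ \{u\cup\code(p)\mid f_{u,z}(p)=0\}.
\]
If the list $p$ is nonempty, then $Z$ is a candidate. If it is empty, then $Z$ is a candidate iff $\forall y\,\chi(u,z,y)$ holds.
\end{lemma}

\begin{proof}
The set $Z$ satisfies all rules except the facts for the false variables of $u$ and $z$. Let $(X,Z)$ be an SE-model with $X\ne Z$, and let $J$ be the set of atoms $p_i,p_i'$ in $X$. Then $X$ contains $u\cup z$ and some $\code(y)$. By induction, it contains $t_\gamma$ for every $\gamma$ that is true in $u\cup z\cup J\cup\code(y)$. Since $t_\Gamma\in X$ would force $X=Z$, the formula $\Gamma$ is false in this set.

Conversely, suppose that $\Gamma$ is false in a set $u\cup z\cup J\cup\code(y)$. Adding the atoms of the true subformulas gives an SE-model $(X,Z)$ with $X\ne Z$ and $\vis(X)=u\cup J$.

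Finally, $\Gamma$ is false for some $y$ exactly when $J$ is a partial code, or $J=\code(p)$ with $f_{u,z}(p)=0$. The claims about candidates follow, because $\vis(Z)$ consists of $u$ and all $p_i,p_i'$.
\end{proof}

Now suppose that $p$ is nonempty and that $z$ includes two variables $\lo$ and $s$. An assignment $z$ is \emph{low} if $\lo$ is true, and \emph{high} otherwise. A low $z$ is \emph{exposed at} $u$ if no high $z'$ satisfies $f_{u,z}\le f_{u,z'}$ pointwise. Define
\begin{align*}
B'_\chi&=B_\chi\cup\{\alpha:\ \leftarrow\naf x.\mid x\in S\}\cup\{\alpha:\ \leftarrow \lo.\},\\
L_\chi&=B'_\chi\cup\{1:\ \leftarrow S,\lo,s.\},\qquad
M_\chi=B'_\chi\cup\{1:\ \leftarrow S,\lo,\naf s.\}.
\end{align*}

\begin{lemma}\label{lem:hard}
In $L_\chi$ and $M_\chi$, a saturated set $u\cup z\cup S$ with $z$ low is essential iff $z$ is exposed at $u$. Moreover, $L_\chi\equiv^H_{s,p}M_\chi$ iff the following holds for every $u$ and every Boolean function $f$: among the $z$ exposed at $u$ with $f_{u,z}=f$, equally many have $s=0$ and $s=1$.
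\end{lemma}

\begin{proof}
By (S4), both programs have the candidates and profiles of $B_\chi$. They also assign the same levels. A low saturated set violates exactly one hard rule, and the sets that violate none are the high saturated ones. By Lemma~\ref{lem:gadget}, the profile for $(u,z')$ is contained in that for $(u,z)$ iff $f_{u,z}\le f_{u,z'}$. This proves the first claim.

The two programs assign different weights only to low saturated sets. These have nonempty visible parts, so the scale in Lemma~\ref{lem:profiles}(b) must be $1$. Fix $u$ and $f$, and let $n_0,n_1$ be the two numbers in the statement. At the corresponding visible part and profile, $\mu^*_{L_\chi}-\mu^*_{M_\chi}$ equals $(e-1)e^{|S|\alpha}(n_0-n_1)$. At all arguments not of this form, it is zero.
\end{proof}

\begin{theorem}\label{thm:size}
\begin{itemize}
\item[(i)] Suppose that $L\not\equiv^H_{s,w}M$, or that $L$ and $M$ are soft and $L\not\equiv^H_{s,p}M$. Then there is a distinguishing context over $V$ with at most $|V|(h+2)$ rules, where $h=\min(h_L,h_M)$. Its rules have weight $0$ and no default negation.
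\item[(ii)] For every $m\ge1$, there are normal programs with hard rules, of size polynomial in $m$, and a set $H$, such that the programs are not p-strongly equivalent modulo $H$ and every distinguishing context over $V$ has at least $2^{m-1}$ rules.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $C=1$ in the first case and $C=a_L/a_M$ in the second. By inclusion--exclusion,
\[
W(K,(\X,Y))=\sum_{G\subseteq\X}(-1)^{|G|}A_K(Y,G).
\]
So Theorem~\ref{thm:main} yields $Y$ and $G$ with $|G|\le h+1$ and $A_L(Y,G)\ne CA_M(Y,G)$. In $K\cup N_{Y,G}$, the visible part $Y$ has weight $A_K(Y,G)$. If $K$ is soft, the ratio of its probability to that of $\emptyset$ is $A_K(Y,G)/a_K$. Hence $N_{Y,G}$ is distinguishing, and Lemma~\ref{lem:context}(b) bounds its size.

(ii) Let $u$ and $y$ be empty, and let $z=(\lo,s,x)$, where $p$ and $x$ both have $m$ variables. Parity has formulas of size $O(m^2)$, so there is $\chi$ of polynomial size with
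\[
f_z(p)=\begin{cases}s\wedge[p\text{ has even parity}]&\text{if $z$ is low},\\
[p\ne x]\wedge[x\text{ has even parity}]&\text{if $z$ is high}.\end{cases}
\]
The exposed $z$ are exactly the low ones with $s=1$. By Lemma~\ref{lem:hard}, $L_\chi\not\equiv^H_{s,p}M_\chi$.

Let $N$ be a distinguishing context over $V$. By Lemma~\ref{lem:context}(a), there is $Y$ such that $\lead A_{L_\chi}(Y,G)\neq\lead A_{M_\chi}(Y,G)$, where $G=\{J\ne Y\mid(J,Y)\in LSE(N)\}$. By \eqref{eq:lead}, only essential candidates contribute to leading terms. Therefore $Y=V$, and a low saturated set with $s=1$ contributes to the leading terms. Its profile avoids $G$, so $G$ contains no partial code and no code of odd parity.

High saturated sets have a higher level, so all their profiles must meet $G$. By Lemma~\ref{lem:gadget}, $G$ then contains every code of even parity. Thus $\code(p)$ satisfies $(\overline{N_V})^V$ iff $p$ has even parity. The assignments whose codes violate a given rule form a subcube or the empty set. A subcube containing only odd assignments is a single point. So at least $2^{m-1}$ rules are needed.
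\end{proof}

We turn to complexity. The input consists of $L$, $M$ and $H$, with rational soft weights written in binary. The class $\CeP^{O}$ consists of the languages $\{u\mid f(u)=g(u)\}$ with $f,g\in\#\mathsf P^{O}$ \cite{Wag86}. We write $\Sigma^p_0=\mathsf P$ and use two standard facts.
\begin{itemize}
\item[(C1)] $\CeP^{O}$ is closed under universal quantification over strings of polynomial length. Indeed, $f_v=g_v$ holds for all $v$ iff $\sum_v(f_v^2+g_v^2)=\sum_v2f_vg_v$.
\item[(C2)] For $f\in\#\mathsf P^{\Sigma^p_j}$ and each input length, one can construct, in time polynomial in that length, a quantified formula $\Theta(u,v)$ with a $\Pi_j$ prefix such that $f(u)=|\{v\mid\Theta(u,v)\}|$. For $j=0$, this is the parsimonious Cook reduction. For $j\ge1$, the string $v$ records an accepting path, its oracle answers, and the least certificate of each positive answer; see \cite{HV95}.
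\end{itemize}
For hard rules we need one more class. Let
\[
\mathsf Q_i=\forall\cdot\big(\Sigma^p_{i+2}\vee\CeP^{\Sigma^p_{i+1}}\big)
\]
consist of the languages $\{\xi\mid\langle\xi,u\rangle\in\Lambda_1\cup\Lambda_2\text{ for all }u\}$, where $u$ has polynomial length, $\Lambda_1\in\Sigma^p_{i+2}$ and $\Lambda_2\in\CeP^{\Sigma^p_{i+1}}$. It contains both $\Pi^p_{i+3}$ and $\CeP^{\Sigma^p_{i+1}}$.

\begin{theorem}\label{thm:complexity}
For programs with rational soft weights, the following problems are complete for the indicated classes under polynomial-time many-one reductions.
\begin{center}
\begin{tabular}{lcc}
\hline
Problem & Normal $L,M$ & Disjunctive $L,M$\\
\hline
$\equiv^H_{s,w}$, with or without hard rules & $\CeP$ & $\CeP^{\mathsf{NP}}$\\
$\equiv^H_{s,p}$, soft programs & $\CeP$ & $\CeP^{\mathsf{NP}}$\\
$\equiv^H_{s,p}$, hard rules allowed & $\mathsf Q_0$ & $\mathsf Q_1$\\
\hline
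\end{tabular}
\end{center}
In every case, contexts range over all programs without hidden literals.
\end{theorem}

\begin{proof}
Put $i=0$ for normal programs and $i=1$ for disjunctive programs.

\emph{Basic tests.}
The test $J\in F_K(Z)$ is in $\Sigma^p_i$. For $i=1$, guess the SE-model. For $i=0$ and $J\subseteq\vis(Z)$, compute the least $X\supseteq J$ closed under the rules of $(\overline{K_Z})^Z$ that are not constraints, and check that $\vis(X)=J$ and $X\ne Z$. Hence being a candidate is in $\Pi^p_i$, and inclusion and equality of profiles are in $\Pi^p_{i+1}$.

Let $\delta$ be the product of the denominators of the soft weights. Each weight, and each product of two weights, has the form $(e^{1/\delta})^a(e^\alpha)^b$ with integers $a,b$ of polynomial length. The number $e^{1/\delta}$ is transcendental. So two sums of such terms are equal iff each pair $(a,b)$ occurs equally often in both.

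\emph{Membership in the first two rows.}
By Theorem~\ref{thm:main}, we have to check, respectively,
\[
W(L,(\X,Y))=W(M,(\X,Y))\quad\text{or}\quad W(L,(\X,Y))\,a_M=W(M,(\X,Y))\,a_L
\]
for all families of order at most $h+1$. These families have polynomial size. For a fixed family and a fixed $(a,b)$, each side counts candidates, or pairs of candidates, that can be recognized in $\mathsf P^{\Sigma^p_i}$. By (C1), both problems are in $\CeP^{\Sigma^p_i}$.

\emph{Hardness in the first two rows.}
By (C2), the following problem is hard for $\CeP^{\Sigma^p_i}$. We are given $\chi(z,y)$ and a variable $s$ in $z$, where $y$ is empty if $i=0$. We ask whether $n_0=n_1$, where $n_j$ counts the $z$ with $s=j$ and $\forall y\,\chi$. Here $s$ selects one of the two counting formulas, and unused variables of $z$ are forced to be false.

Build $B_\chi$ with $p$ empty and with $u$ consisting of one new variable $q$. Put
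\[
L=B_\chi\cup\{1:\ \leftarrow q,S,s.\},\qquad M=B_\chi\cup\{1:\ \leftarrow q,S,\naf s.\}.
\]
These soft programs have the same candidates. Because of the fact $q$, all candidates have the empty profile. The weights over $\emptyset$ agree, so the only possible scale is $1$. By Lemma~\ref{lem:gadget},
\[
\mu_L(\{q\},\emptyset)-\mu_M(\{q\},\emptyset)=(e-1)(n_0-n_1).
\]
By Lemma~\ref{lem:profiles}, each of the two equivalences holds iff $n_0=n_1$.

\emph{Membership in the third row.}
Put $\lambda_K=\lead a_K$. Its degree is computable in polynomial time with a $\Sigma^p_{i+1}$ oracle. The \emph{rank} of a candidate of $K$ is its level minus $\deg\lambda_K$. Two candidates, of the same program or of different programs, \emph{match} if they have the same visible part, profile and rank. Let $m_K(Z)$ be the total weight of the candidates of $K$ that match $Z$. We claim that $L\equiv^H_{s,p}M$ iff every essential candidate $Z$ of either program satisfies
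\begin{equation}\label{eq:match}
m_L(Z)\,\lambda_M=m_M(Z)\,\lambda_L.
\end{equation}

By Lemma~\ref{lem:profiles}(b), equivalence means $\mu_L^*\lambda_M=\mu_M^*\lambda_L$. Within one program, matching candidates are all essential or all inessential. So if an essential $Z$ has an essential match in the other program, then \eqref{eq:match} is precisely this identity at the visible part and profile of $Z$. When the identity holds, such a match exists, and \eqref{eq:match} follows.

Conversely, \eqref{eq:match} gives every essential $Z$ a match $Z'$ in the other program. If $Z'$ were dominated, it would be dominated by an essential candidate, since domination is a strict order on a finite set. A match of that candidate would dominate $Z$. Hence $Z'$ is essential, and the identity holds wherever one of its sides is nonzero. This proves the claim.

The statement that $Z$ is not an essential candidate is in $\Sigma^p_{i+2}$. By the basic tests and (C1), equation \eqref{eq:match} is in $\CeP^{\Sigma^p_{i+1}}$. Quantifying over $Z$ and its program places the problem in $\mathsf Q_i$.

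\emph{Hardness in the third row.}
Take an instance of a language in $\mathsf Q_i$. Write the two counting functions of $\Lambda_2$ as in (C2), and write $\Lambda_1$ as $\exists v$ followed by a $\Pi_{i+1}$ formula. Merge the three matrices into one formula $\theta(u,v,x,y)$, with $y$ empty if $i=0$, by letting two bits of $v$ specify $\type(v)\in\{0,1,2,3\}$. Types $0$ and $1$ select the counting formulas, type $2$ selects the formula for $\Lambda_1$, and $\theta$ is false for type $3$. Unused bits of $v$ are forced to be false.

Call $v$ \emph{good} for $u$ if $\forall x\exists y\,\theta$ holds. The instance is positive iff, for every $u$, some good $v$ has type $2$ or there are equally many good $v$ of types $0$ and $1$. Put $g_u(v,x)=\forall y\,\neg\theta(u,v,x,y)$. Then $v$ is good iff $g_u(v,\cdot)=0$, and type $3$ ensures $g_u\ne0$.

Let $z=(\lo,s,v,x)$, and let $p=(\tilde v,\tilde x)$ be a new copy of $(v,x)$. Define
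\[
f_{u,z}(\tilde v,\tilde x)=[\tilde v\ne v]\wedge
\begin{cases}
[\type(v)=s]\wedge g_u(\tilde v,\tilde x)&\text{if $z$ is low},\\
g_u(v,x)&\text{if $z$ is high and }s=0,\\
[\type(v)=2]&\text{if $z$ is high and }s=1.
\end{cases}
\]
This has the form $\forall y\,\chi$ for a formula $\chi$ computable in polynomial time.

Fix $u$. The nonzero functions of high assignments are exactly the functions $[\tilde v\ne v]$ for which $v$ is not good or has type $2$. A low $z$ with $\type(v)\ne s$ has the zero function, so it is not exposed. A low $z$ whose $v$ is not good has a function below $[\tilde v\ne v]$, so it is not exposed either.

Every remaining low $z$ has a good $v$ of type $s$, and therefore $f_{u,z}=g_u$. Now $g_u\le[\tilde v\ne v_0]$ iff $v_0$ is good. Hence none of these $z$ is exposed if there is a good $v_0$ of type $2$, and all of them are exposed otherwise. For each value of $s$, their number is the number of good $v$ of type $s$, multiplied by the number of assignments to $x$. By Lemma~\ref{lem:hard}, $L_\chi\equiv^H_{s,p}M_\chi$ iff the instance is positive. Both programs are normal when $i=0$.
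\end{proof}

In the reduction for the first two rows, all candidates are stable, so inequivalent instances are already distinguished by the empty context. In these rows, therefore, comparing two programs in all contexts is no harder than comparing them on their own.

\section{Conclusion and Future Work}
We have extended the characterization of w-strong and p-strong equivalence to ground \lpmln{} programs with hidden atoms. Single SE-models are replaced by families of at most $h+1$ of them, and this order is optimal. The bound yields small distinguishing contexts for w-strong equivalence and for p-strong equivalence of soft programs. For rational weights, we have also classified the complexity of both equivalences.

The closest results for \lpmln{} are those of \cite{WSZZ19,WSZZ21,LL19}, where no atom is hidden. For ASP, profiles correspond to the certificates of Eiter, Tompits and Woltran \cite{ETW05}, and they also underlie work on forgetting and simplification \cite{GKL16,SW24}. Bomanson, Janhunen and Niemel\"a \cite{BJN20} characterize visible strong equivalence, which preserves the number of answer sets with each visible part. Lemma~\ref{lem:profiles}(a) should be seen as a weighted counterpart of their characterization, and the combinatorial argument in Lemma~\ref{lem:moments} is classical \cite{FP83}. To our knowledge, the treatment of hard rules by essential candidates, the optimal order in Theorem~\ref{thm:main}, and Theorems~\ref{thm:size} and~\ref{thm:complexity} are new.

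The lower bound in Theorem~\ref{thm:size}(ii) concerns contexts without new atoms, and we leave open how much new atoms can help. It would also be useful to find syntactic conditions under which a hidden atom can be eliminated.

\end{document}
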